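# Shortening the Horizon of Markov Decision Problems: Exact Compression and Limits on Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical planning aims to replace a long-horizon problem by a short-horizon one that can be reused when the rewards change. We study what this costs when nothing is assumed about the geometry of the statespace. Consider a finite discounted Markov decision process (MDP) with $N$ transitions, whose nonzero discounted transition and stopping probabilities are at least $2^{-L}$. We convert it into an MDP of size $(NL)^{O(\log N)}$ and effective horizon $O(N^3)$. The conversion uses only the dynamics, each new reward is a fixed nonnegative multiple of an old one, and optimal values are preserved exactly for every reward function.

We also prove lower bounds for planners that are fixed before the rewards are known and are built from maxima and nonnegative linear combinations. Such planners can require $N^{\Omega(\log N)}$ operations, even for polylogarithmic $L$, so the exponent of the conversion is optimal up to a constant factor. For horizons $N\le H\le N^{o(\sqrt{\log N})}$ and additive error $1/H$, they can require $H^{1-o(1)}$ operations, essentially the horizon dependence of plain value iteration.

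## 1 Introduction

Value iteration needs a number of sweeps roughly proportional to the effective horizon $H=1/(1-\gamma)$. Temporal abstraction is the standard remedy: plan with actions that last many steps (Sutton et al., 1999). Bouvrie and Maggioni (2012) organize this idea around an operation that turns an MDP into another MDP, whose actions are sub-tasks running between bottleneck states. They seek two benefits. The new problem should be *well conditioned*, and its ingredients should *transfer* to tasks with other rewards. Their complexity analysis assumes a statespace with good multiscale geometry and a small number of iterations.

This raises a basic question. *Given only the dynamics of an arbitrary MDP, can one build a short-horizon MDP that is correct for all rewards? How large must it be?*

Without choices, the potential operator does the job. Without randomness, path doubling does. With both, the exit law of a sub-task depends on the policy, which depends on the reward. Exponentially many policies may be relevant, and the statespace need not have any small separator.

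We give two results, stated precisely in Theorems 1 and 5.

- **The horizon can always be shortened, exactly.** Every MDP of size $N$ with nonzero probabilities at least $2^{-L}$ has an equivalent of size $(NL)^{O(\log N)}$ and horizon $O(N^3)$. Its states describe sub-tasks with only $O(\log N)$ exits.
- **Polynomial size is impossible for monotone constructions.** Any reward-independent computation by maxima and nonnegative linear combinations needs $N^{\Omega(\log N)}$ operations in the worst case, for rewards in $[0,1]$ and additive error $1$. For polynomial and moderately superpolynomial horizons, and error $1/H$, it needs $H^{1-o(1)}$ operations.

Thus, in the worst case, a reusable hierarchy of this kind does not improve the exponent of $H$ at polynomial horizons. At quasi-polynomial size, it reduces any horizon to $O(N^3)$. These are results about representations. A single instance can already be solved in polynomial time by linear programming, which adapts to the given reward.

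Section 2 fixes definitions. Section 3 constructs the short-horizon MDP, and Section 4 proves the lower bounds. Related work and open questions follow in Sections 5 and 6. The supporting propositions are proved in the Appendix.

## 2 Background and Preliminaries

### 2.1 Markov Decision Processes

An MDP has finite sets $S$ of states and $A$ of actions. Each action $a$ belongs to one state $s(a)$, and every state has an action. As in Bouvrie and Maggioni (2012), discount factors may depend on the transition. We absorb them into the probabilities by adding a stopping state $\dagger$:
$$Q_a(s')=P(s(a),a,s')\,\Gamma(s(a),a,s'),\qquad Q_a(\dagger)=1-\sum_{s'\in S}Q_a(s')>0 .$$
We use three parameters.

- The *size* $N\ge2$ is the number of positive entries $Q_a(s')$, with $s'\in S\cup\{\dagger\}$.
- The *horizon* is $H=1/\min_aQ_a(\dagger)$.
- The *precision* $L\ge1$ is such that every positive entry is at least $2^{-L}$. In particular $H\le 2^L$.

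Let $r_a$ be the expected reward of $a$. Write $e_s\in\mathbb R^S$ for the unit vectors, and put
$$e_\dagger=0,\qquad d_a=e_{s(a)}-\sum_{s'}Q_a(s')e_{s'}.$$
The optimal value function satisfies
$$d_a\cdot V^*\ge r_a\quad\text{for all }a,\tag{1}$$
with equality on the actions of some deterministic stationary policy (Puterman, 1994).

### 2.2 Backup Circuits

A *backup circuit* is an acyclic computation whose sources are the rewards $r_a$ and the constant $0$. Every other node computes either $\max(g,g')$ or $cg+c'g'$ from two earlier nodes, where $c,c'\ge0$ are real constants. Its size is its number of nodes. It has *error* $\varepsilon$ at a state $o$ if its output is within $\varepsilon$ of $V^*(o)$ for all $r\in[0,1]^A$.

The circuit may depend on the dynamics in any way, and the work of finding it is free. The model includes:

- value iteration from zero, in any fixed order;
- compression with respect to fixed policies, and backups over the resulting coarse actions, at any number of scales;
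- the application of stored potential operators;
- maximization over a library of policies.

It excludes policy iteration and recompression with respect to a reward-dependent policy. Plain value iteration gives error $1/H$ with size $O(NH\log(2H))$.

## 3 Compressing the Horizon

**Theorem 1.** *For every MDP of size $N$, horizon $H$ and precision $L$, there is an MDP $\widetilde M$, determined by the dynamics alone, with the following properties.*

1. *Its size is $(NL)^{O(\log N)}$ and its horizon is $O(N^3)$.*
2. *Each of its actions has reward $\alpha r_a$, for a fixed action $a$ and a fixed $\alpha\in[0,H]$.*
3. *For each $o\in S$ it has a state $\tilde o$ such that $\widetilde V^*(\tilde o)=V^*(o)$ for all $r\in\mathbb R^A$.*

*For rational dynamics, $\widetilde M$ can be constructed in time $(NL)^{O(\log N)}$ times a polynomial in the input length.*

The proof has three steps.

*Step 1.* **Choose bottlenecks** by ranking the states at random.

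*Step 2.* **Decompose** an arbitrary policy into sub-tasks with $O(\log N)$ exits each.

*Step 3.* **Round and assemble** the sub-tasks of all policies into one MDP, with transitions that correct the rounding errors.

First replace each action that has more than two successors, counting $\dagger$, by a chain of binary random choices. The new *auxiliary* states each have one action, with reward zero. This preserves the values, condition (1) and the precision. There are now at most $n=N+1$ states including $\dagger$. Under every policy, the expected number of visits to *original* states before stopping is at most $H$. Set
$$\varepsilon_0=\frac1{128n^2},\qquad T=256n^3,\qquad K=\lceil\log_2(256n^5)\rceil,\qquad \delta=\frac{\varepsilon_0}{T}.$$

### 3.1 *Step 1:* Bottlenecks from a Random Ranking

Fix a ranking of the states. In a word over the states, call a letter a *leader* if all later letters have strictly lower rank. The leaders are distinct states, and the last letter is one of them.

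Read a trajectory from left to right, maintaining a word. If the next state equals a leader, erase everything after that leader. Otherwise append the state. We call the result the *reduced word* of the trajectory. The leaders serve as the current bottlenecks, since only loops at leaders are erased.

Call a word *good* if it has length at most $T$ and each of its prefixes has at most $K$ leaders. A *boundary* word is one that is not good but becomes good when its last letter is removed.

**Proposition 2.** *Fix any finite sequence of states. Under a uniformly random ranking, its reduced word is good with probability at least $1-\varepsilon_0$.*

The length of the sequence does not appear in this statement. This is why the horizon disappears.

### 3.2 *Step 2:* Sub-tasks with Few Exits

Fix $o\in S$ and a deterministic stationary policy $\pi$. Let $P$ be its transition matrix, completed by a move from $\dagger$ to $o$ and restricted to the states reachable from $o$. This chain is irreducible. Write $d_s=d_{\pi(s)}$ and $d_\dagger=-e_o$.

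For $s\ne h$, a *passage* from $s$ to $h$ is a visit to $h$ such that the preceding visit to $\{s,h\}$ was to $s$. Let $f(s)$ be the long-run number of visits to $s$ per visit to $\dagger$. Let $c(s,h)$ be the corresponding number of passages. Then
$$c(s,h)=c(h,s),\quad c(o,\dagger)=1,\quad \sum_{s\text{ original}}f(s)\le H,\quad 2^{-2Ln}\le c(s,h)\le2^{Ln}.\tag{2}$$
For the last bounds, note that $f(\dagger)=1$ and $f(s')\ge f(s)P(s,s')$, and that $c(s,h)$ is $f(s)$ times the probability of reaching $h$ from $s$ before returning to $s$.

For $s_0\neq t$, the *episode* $(s_0,t)$ is the chain started at $s_0$ and stopped on reaching $t$. Given a ranking, its reduced word is a Markov chain. We consider only words that occur with positive probability. A word is *created* when its last letter is appended, and *destroyed* when it ceases to be a prefix of the current word. Reaching $t$ destroys all words.

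For a word $w$ with last letter $s$, define:

- $\nu(w)$, the expected number of times $w$ is created;
- $\eta_w$, the probability, starting from $w$, that $w$ is destroyed before the current word equals $w$ again;
- $q_w$, the law of the state whose visit destroys $w$;
- $J(w)$, the set of successors of $s$ that are neither $t$ nor leaders of $w$.

Thus $w$ describes a sub-task that starts at $s$ and has exit law $q_w$. Put
$$x_w=\sum_hq_w(h)(e_s-e_h),\qquad \|w\|=\sum_h\frac{q_w(h)}{c(s,h)} .$$

**Proposition 3.** *Let $c_0=c(s_0,t)$. For every ranking, the following hold.*

1. *We have $\nu(wj)=\nu(w)P(s,j)/\eta_w$ for $j\in J(w)$, and*
$$x_w=\frac1{\eta_w}\Big(d_s+\sum_{j\in J(w)}P(s,j)\,x_{wj}\Big).\tag{3}$$
2. *The law $q_w$ is supported on $t$ and the leaders of $w$ other than $s$. Its positive entries are at least $2^{-Ln^2}$.*
3. *We have $\sum_{w\text{ ending in }s}\nu(w)/\eta_w\le f(s)/c_0$ and $\sum_{w\text{ good}}\nu(w)\|w\|\le Tn^2/c_0$.*

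*Moreover, for some ranking, $\sum_{w\text{ boundary}}\nu(w)\|w\|\le\varepsilon_0n^2/c_0$.*

Equation (3) is a Bellman backup for sub-tasks. The division by $\eta_w$ accounts for arbitrarily many loops in one step.

### 3.3 *Step 3:* One MDP for All Policies

Rounding the exit laws leaves only quasi-polynomially many sub-tasks. The rounding errors are multiples of the vectors $e_s-e_h$. We do not discard them. Every new state carries a copy of $e_o$ as a reserve, and an error is combined with part of this reserve to form another state.

Let $\mathbb G$ be the set of integer powers of $1+\delta$ in $[2^{-2LT},2^{2LT}]$. Let $\mathcal U$ consist of the vectors
$$e_o+\sum_{h\in B}\lambda_h(e_s-e_h),\qquad |B|\le K,\quad\lambda_h\in\mathbb G,$$
where $s$ and the members of $B$ are states, possibly $\dagger$. Those with $|B|=1$ are *pair states*.

Put $\widetilde H=65(T+1)$. A *rule* at $u\in\mathcal U$ is an identity
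$$u=\alpha d_a+\sum_ip_iu_i,\qquad \alpha,p_i\ge0,\qquad\sum_ip_i\le1-1/\widetilde H .\tag{4}$$
We require $\alpha\le H$ when $a$ is an original action. The list $(u_i)$ may contain up to two arbitrary members of $\mathcal U$ and up to $3K+3$ pair states. The triple $(u,a,(u_i))$ is the *pattern* of the rule.

**Proposition 4.** *For every deterministic stationary policy $\pi$, there is a set $\mathcal U_\pi\subseteq\mathcal U$ containing $e_o$ such that every $u\in\mathcal U_\pi$ has a rule with $a$ an action of $\pi$ and all $u_i\in\mathcal U_\pi$.*

**Proof of Theorem 1.** For every pattern that admits a rule, select one such rule. Regard it as an action at the state $u$, with reward $\alpha r_a$ and discounted transition probabilities $p_i$. Repeatedly delete states that have no action, and actions that list a deleted state. The result is an MDP of horizon at most $\widetilde H$. By Proposition 4, every $\mathcal U_\pi$ survives.

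Fix $r\in\mathbb R^A$ and define $W(u)=u\cdot V^*$. By (1) and (4), every rule satisfies
$$W(u)\ge\alpha r_a+\sum_ip_iW(u_i).$$
Hence $\widetilde V^*\le W$.

Now let $\pi$ give equality in (1). On $\mathcal U_\pi$, use the selected rules for the patterns supplied by Proposition 4. This policy never leaves $\mathcal U_\pi$, and the displayed inequalities are equalities for it. Its value is therefore $W$. It follows that $\widetilde V^*(e_o)=V^*(o)$.

Take the disjoint union of these MDPs over $o\in S$. The size and construction time are bounded next. ∎

### 3.4 Complexity Analysis

We have $|\mathbb G|=O(LT/\delta)=O(Ln^8)$ and $|\mathcal U|\le n(n|\mathbb G|+1)^K$. The number of patterns is at most
$$O(N)\,|\mathcal U|^3\,(n^2|\mathbb G|+1)^{3K+3}=(NL)^{O(\log N)} .$$
Finding a rule for a given pattern is a linear feasibility problem in $(\alpha,p)$. The elements of $\mathbb G$ have bit length polynomial in $N$ and $L$, which gives the stated construction time.

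After $i$ sweeps from zero, value iteration on $\widetilde M$ has error at most $H\widetilde H\|r\|_\infty e^{-i/\widetilde H}$. So $O(N^3\log(N/\varepsilon))$ sweeps determine the normalized values $V^*/H$ within $\varepsilon\|r\|_\infty$, whatever the discount. In particular, there is a backup circuit of size $(NL)^{O(\log N)}$ and error $1/H$.

## 4 Limits on Transfer Across Rewards

**Theorem 5.** *The following hold for MDPs with a uniform discount and two successor states per action, at a designated start state.*

*(a) For every $\theta\in(0,1)$ there is $c>0$ with the following property. For all large $N$ and all $H$ with $N\le H\le N^{c\sqrt{\log N}}$, some MDP of size at most $N$ and horizon $H$ requires backup circuits of size at least $H^{1-\theta}$ for error $1/H$.*

*(b) For infinitely many $N$, some MDP of size $N$ and precision $O(\log^3N)$ requires backup circuits of size $N^{\Omega(\log N)}$ for error $1$.*

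The proof shows that, for some policy, each node of a small circuit acts like a sub-task with few entrances and exits. It also shows that such sub-tasks make slow progress on a suitable chain with many time scales.

### 4.1 A Multiscale Domain

Take integers $\sigma\ge2$, $p=3\sigma$ and $k\ge3p$, and a real $\Lambda\ge100k^2$. Let $H\ge\Lambda^{k+2}$ and $\gamma=1-1/H$. Put
$$\tau=\max\{\Lambda/8,\ \Lambda^{k-p(3p+1)}\}.$$

The *base chain* $P$ has the $n_0=k2^k$ states $(\ell,j)$, with $\ell\in\{0,1\}^k$ and $j\in\{1,\dots,k\}$. From $(\ell,j)$ it flips bit $j$ of $\ell$ with probability $\Lambda^{-j}$. In either case it advances $j$ cyclically. The states with a given $\ell$ form a *column*.

The MDP has $m\ge n_0^2$ copies of each base state, and discount $\gamma$. An action selects one copy of each of the two successors, and the base chain decides which is entered. The size is $3n_0m^3\le m^4$. The start state $o$ is the first copy of a fixed base state $v_0$.

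A *labelling* $x$ chooses one copy of every base state, with the first copy at $v_0$. The *actions of $x$* are those that stay among these copies. They reproduce the base chain.

### 4.2 Locally Consistent Value Functions

With reward $1/k$ per step, the base chain has value $H/k$. The next result gives much smaller values that pass local Bellman tests for a long time.

Consider a player who activates and deactivates columns, with at most $p$ active at once. Upon each activation we must assign values $U$ to the states of that column. They remain fixed until it is deactivated.

**Proposition 6.** *There is a strategy such that, after any play with fewer than $\tau$ activations, $|U|\le\Lambda^{k+1}$ on the active columns, and*
$$U(v)-\gamma(PU)(v)\ge1/k$$
*whenever $v$ and both its successors lie in active columns.*

### 4.3 Nodes of a Small Circuit Have Few Bottlenecks

Fix a backup circuit of size $Z$ and error $\varepsilon\le1$. For a labelling $x$, let $r^x$ be the indicator of its actions. Freeze each maximum at an argument that attains it on the input $r^x$.

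Each node $u$ then computes a linear form $f^x_u\cdot r$ with $f_u^x\ge0$. Let $\omega^x_u$ be the sum, over paths from the output to $u$ in the frozen circuit, of the products of their coefficients. Define
$$D^x_u=\sum_{a\text{ action of }x}f^x_u(a)\,d_a ,$$
viewed as a vector on the base states.

**Proposition 7.** *If $Z<m^{\sigma/2}$, there is a labelling $x$ with the following properties.*

1. *The vector $f^x_{\rm out}$ has mass at least $H-\varepsilon$ on the actions of $x$, and $\|D^x_{\rm out}\|_1\le1+10\varepsilon$.*
2. *Each node $u$ with $\omega_u^x>0$ has a set $B_u$ of at most $\sigma$ columns, outside which $D^x_u$ has $\ell_1$ norm at most $20\varepsilon/\omega^x_u$.*

### 4.4 Proof of the Lower Bounds

**Proof of Theorem 5.** We first show that
$$H\ge(1+\varepsilon\tau)\Lambda^{k+2}\quad\Longrightarrow\quad Z\ge\min\{m^{\sigma/2},\ \tau/(2\sigma)\}.\tag{5}$$
Suppose that $Z$ is smaller. Take $x$ from Proposition 7, drop the superscript, and ignore nodes with $\omega_u=0$. For a source, take $B_u$ to be the at most two columns that support $D_u$. Let $D'_u$ be the restriction of $D_u$ to $B_u$, and put $M=\Lambda^{k+1}$.

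Number the nodes in topological order, with the output last. For the $i$th node $u$, let $\Psi(u)$ be the infimum of $D'_u\cdot U$ over all plays against the strategy of Proposition 6 that use at most $\sigma+2\sigma(Z-i)$ activations and end with $B_u$ active. These plays have fewer than $\tau$ activations.

A source for an action of $x$ has $\Psi\ge1/k$. Every other source has $\Psi=0$.

At any other node, $D_u=c_1D_{u_1}+c_2D_{u_2}$, where terms with zero coefficient are omitted. Since $\omega_{u_j}\ge c_j\omega_u$,
$$\|D'_u-c_1D'_{u_1}-c_2D'_{u_2}\|_1\le60\varepsilon/\omega_u .$$
Extend any play admissible for $u$ by deactivating the columns outside $B_u$ and activating the missing columns of $B_{u_1}\cup B_{u_2}$. At most $3\sigma=p$ columns are then active. The values on $B_u$ are unchanged, and the extended play is admissible for both $u_j$. Therefore
$$\Psi(u)\ge c_1\Psi(u_1)+c_2\Psi(u_2)-60\varepsilon M/\omega_u .$$
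Multiply by $\omega_u$ and sum over the non-source nodes. The intermediate terms cancel, leaving
$$(1+10\varepsilon)M\ \ge\ \Psi({\rm out})\ \ge\ (H-\varepsilon)/k-60\varepsilon MZ .$$
Thus $H-1\le70k(1+\varepsilon\tau)M$. Since $\Lambda\ge100k^2$, this contradicts the hypothesis of (5).

For (a), choose
$$m=\lfloor N^{1/4}\rfloor,\quad\sigma=\Big\lceil\frac{9\log H}{\log N}\Big\rceil,\quad k=\Big\lceil\frac{2(p(3p+1)+2)}{\theta}\Big\rceil,\quad\Lambda=(H/2)^{1/(k+2)} .$$
Then $k=O(c^2\log N/\theta)$, so $m\ge n_0^2$ for small $c$ and large $N$. Also $\log\Lambda=\Omega(\theta\log N/\sigma)=\Omega(\sqrt{\log N})$, so $\Lambda\ge100k^2$. With $\varepsilon=1/H$, the hypothesis of (5) holds because $\tau\le H$. Finally $m^{\sigma/2}\ge H$ and $\tau\ge(H/2)^{1-\theta/2}$. Hence $Z\ge H^{1-\theta}$ for large $N$.

For (b), let $\sigma\to\infty$ and take
$$k=9\sigma,\qquad m=n_0^2,\qquad\Lambda=m^\sigma,\qquad H=\Lambda^{k+3},\qquad\varepsilon=1 .$$
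Then $N=3n_0^7$, $\sigma=\Theta(\log N)$, and the precision is $\log_2H=O(\log^3N)$. Here $\tau=\Lambda/8$, and (5) gives $Z\ge n_0^\sigma=N^{\Omega(\log N)}$. ∎

**Corollary 6.** *Let $\widetilde M$ have horizon $\widetilde H$ and rewards that are fixed nonnegative linear combinations of the $r_a$. Let $\widetilde N$ count its transitions and nonzero reward coefficients. If it reproduces $V^*(o)$ for all $r\in[0,1]^A$ in the MDP of Theorem 5(b), then $\widetilde N\widetilde H\ge N^{\Omega(\log N)}$. In particular, the exponent in Theorem 1 is optimal up to a constant factor.*

**Proof.** Fix $r\in[0,1]^A$. Let $Q$ be the discounted transition matrix of an optimal stationary policy of $\widetilde M$, let $v\ge0$ be its value, and let $G=(I-Q)^{-1}$. Stopping at the first visit to $u'$ gives $G(u,u')v(u')\le G(u',u')v(u)$. Hence $Gv\le\widetilde N\widetilde Hv$.

The vectors $Q^iv$ decrease in $i$ and sum to $Gv$, so $Q^iv\le v/2$ for $i\ge2\widetilde N\widetilde H$. The $i$th value iterate from zero lies between $v-Q^iv$ and $v$. Since $V^*(o)\le H$, error $1$ is reached after $O(\widetilde N\widetilde H\log H)$ sweeps. This is a backup circuit of size $O(\widetilde N^2\widetilde H\log H)$, and Theorem 5(b) applies. ∎

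## 5 Related Work

### 5.1 Hierarchical Planning

The sub-tasks of Section 3 are variants of the coarse actions of Bouvrie and Maggioni (2012) and the options of Sutton et al. (1999). The closest earlier guarantees concern policy caches (Hauskrecht et al., 1998; Parr, 1998). These cover all boundary values of a given region approximately, and the general bounds are exponential in its number of exits. Theorem 1 is exact and needs no given regions.

Silver and Ciosek (2012) compose option models during planning, and Jinnai et al. (2019) study the hardness of choosing options for a given task. Successor features (Barreto et al., 2017) reuse the evaluation of stored policies across rewards. Transformations that create a short horizon are known when a renewal state is reached quickly under every policy (Ross, 1968; Akian et al., 2019). We make no such assumption.

Some ingredients of Section 3 are borrowed. The leaders form the stack in the cycle detection algorithm of Nivasch (2004), and their analysis follows that of random search trees (Seidel and Aragon, 1996). Recording promised statistics in the state goes back to dynamic contracting (Spear and Srivastava, 1987).

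### 5.2 Lower Bounds and Quasi-polynomial Constructions

Goyal and Grand-Clément (2023) bound the speed of methods confined to the span of Bellman iterates. That model does not allow precomputation from the dynamics. Backup circuits extend the tropical circuits used to model dynamic programming (Jerrum and Snir, 1982; Jukna and Seiwert, 2020) by allowing real coefficients.

Copying variables to turn a width bound into a size bound is the idea of lifting (Raz and McKenzie, 1999; Garg et al., 2018). Proposition 6 is a pebble-game strategy in the sense of Atserias and Dalmau (2008), and long narrow proofs appear in Berkholz (2012). Our lifting step is proved directly, using the potential-based rewards of Ng et al. (1999).

Quasi-polynomial upper and lower bounds also occur for universal constructions in parity games (Calude et al., 2017; Czerwiński et al., 2019). Soleymani and Farina (2026) give a quasi-polynomial algorithm for $\ell_\infty$ contractions. That result concerns finding a given fixed point, whereas Theorem 1 produces one MDP that serves all rewards.

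## 6 Discussion

Good conditioning and exact transfer across rewards are compatible in every finite discounted MDP. For polynomial precision and nonnegative linear reward maps, their worst-case price is $N^{\Theta(\log N)}$. A polynomial guarantee for a multiscale method must therefore restrict the dynamics, relax the accuracy, or use operations outside backup circuits. The reward-dependent recompression of Bouvrie and Maggioni is one such operation.

Three questions remain open here.

- The lower bounds require high accuracy relative to the scale $H$ of the values. We do not know whether constant relative error permits polynomial size.
- We have not determined the trade-off between the two horizon regimes of Theorem 5.
- We have not shown that the dependence on $L$ in Theorem 1 is necessary.

## Appendix A. Proofs for the Compression Step

### A.1 Proof of Proposition 2

Suppose the sequence has $R\le n$ distinct states, and let $u$ be the highest ranked. Let $X^-$ be the part before the first occurrence of $u$, and $X^+$ the part after its last occurrence. The update rule gives
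$$\operatorname{red}(X)=\operatorname{red}(X^-)\;u\;\operatorname{red}(X^+).$$
Recursively, this arranges the letters of the reduced word in a binary tree. By induction, no prefix has more leaders than the tree has levels.

The state $u$ is uniform among the $R$ states. Ordering them by first occurrence shows that the number of distinct states in $X^-$ is uniform on $\{0,\dots,R-1\}$. Ordering by last occurrence shows the same for $X^+$. Given $u$, the other states are still ranked uniformly.

By induction, the expected length of the reduced word is $1+2\cdot\frac{R-1}2=R$. Let $Y=\sum2^{\rm depth}$, summed over the nodes, with the root at depth $0$. Induction also gives
$$\mathbb EY\le1+\frac4R\sum_{i<R}i^3=1+R(R-1)^2\le R^3 .$$
More than $K$ levels would force $Y\ge2^K$. By Markov's inequality, the word fails to be good with probability at most $n/T+n^3/2^K\le\varepsilon_0$. ∎

### A.2 Proof of Proposition 3

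A letter that stops being a leader never becomes one again. Indeed, if an erasure keeps this letter but removes a higher letter after it, then the erasure stops at a still higher letter after it.

*Part 1.* Between a creation of $w$ and its destruction, the current word equals $w$ a geometric number of times, with mean $1/\eta_w$. This gives the formula for $\nu(wj)$.

Starting from $w$, consider the first state whose visit either returns the word to $w$ or destroys $w$. Its law is
$$(1-\eta_w)\mathbf 1_s+\eta_wq_w=\sum_{j\notin J(w)}P(s,j)\math1_j+\sum_{j\in J(w)}P(s,j)q_{wj},$$
where $\mathbf 1_j$ denotes the point mass at $j$. Apply the linear map $\mathbf 1_h\mapsto e_s-e_h$ to obtain (3).

*Part 2.* The claim about the support is immediate. A visit to $h\ne t$ destroys $w$ exactly when $h$ is a leader of $w$ other than $s$, and no state higher than $h$ has been visited since $w$ was created. Destruction is thus governed by the pair consisting of the current state and the highest state since creation. This pair is a Markov chain with at most $n^2$ states. Any possible exit is therefore reached by a path of at most $n^2$ steps, which has probability at least $2^{-Ln^2}$.

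*Part 3.* In a long run of $P$, wait for $s_0$, follow the chain until $t$, and repeat. This yields disjoint independent copies of the episode, at rate $c_0$ per visit to $\dagger$. By the law of large numbers, one episode has in expectation at most $f(s)/c_0$ visits to $s$, and at most $c(s,h)/c_0$ passages from $s$ to $h$. The first inequality follows, since $\nu(w)/\eta_w$ is the expected time spent at $w$.

Let $w$ end in $s$. Then $\nu(w)q_w(h)$ is the expected number of times $w$ is destroyed by a visit to $h$. Each such visit is a passage from $s$ to $h$: the word was created at a visit to $s$, and any earlier visit to $h$ since then would already have destroyed it. One visit destroys at most $T$ good words. Hence
$$\sum_{w\text{ good, ending in }s}\nu(w)q_w(h)\le T\,c(s,h)/c_0 .$$
Divide by $c(s,h)$ and sum over $s\neq h$.

*The boundary bound.* One visit destroys at most one boundary word, and does so only if the current word is not good. The trajectory is independent of the ranking. Condition on the trajectory and apply Proposition 2 just before each passage. This gives
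$$\mathbb E_{\rm ranking}\sum_{w\text{ boundary, ending in }s}\nu(w)q_w(h)\le\varepsilon_0\,c(s,h)/c_0 .$$
Divide and sum as before, and choose a ranking that does at least as well as the average. ∎

### A.3 Proof of Proposition 4

Choose a power $\kappa(s,h)=\kappa(h,s)$ of $1+\delta$ in $[c(s,h)/64,\ c(s,h)/32]$. Define the pair states
$$v_{s,h}=e_o+\kappa(s,h)(e_s-e_h).$$
They satisfy
$$e_s-e_h=\frac{v_{s,h}-e_o}{\kappa(s,h)},\qquad e_o=\frac{v_{o,\dagger}}{1+\kappa(o,\dagger)},\qquad \frac1{1+\kappa(o,\dagger)}\le1-\frac1{65}.\tag{6}$$
The middle identity is a rule at $e_o$. Rules with $\alpha=0$, such as this one, may be assigned any action of $\pi$.

Fix an episode $(s_0,t)$ and a ranking satisfying the boundary bound of Proposition 3. We construct a state and a rule for each good word.

*Rounding.* For good $w$, round each positive entry of $q_w$ down to a power of $1+\delta$, obtaining $\hat q_w$. For boundary $w$, put $\hat q_w=0$. In both cases let
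$$\hat x_w=\sum_h\hat q_w(h)(e_s-e_h),$$
where $s$ is the last letter of $w$. Define $E_w=64\delta\|w\|$ for good words and $E_w=64\|w\|$ for boundary words.

By (6), each of $\pm(x_w-\hat x_w)$ is a nonnegative combination of vectors $v_{\cdot,\cdot}-e_o$, with total coefficient at most $E_w$. It uses at most $K$ pair states if $w$ is good, and at most $K+1$ if $w$ is a boundary word. Proposition 3 gives
$$\sum_{w\text{ good or boundary}}\nu(w)E_w\le64n^2(\delta T+\varepsilon_0)/c_0=1/c_0 .\tag{7}$$

*Reserves.* Put $g(\dagger)=1$, $g(s)=1/H$ at original states, and $g(s)=0$ at auxiliary states. Let $\beta_w=0$ on boundary words. For good words, in decreasing order of length, define
$$b_w=E_w+\frac1{\eta_w}\Big(g(s)+\sum_{j\in J(w)}P(s,j)(\beta_{wj}+E_{wj})\Big),$$
and let $\beta_w$ be $(1+1/T)b_w$ rounded up to a power of $1+\delta$.

Unroll this recursion from the one-letter word $w_0=(s_0)$. The accumulated factors are at most $(1+1/T)^{2T}<8$. By (2), (7) and Proposition 3,
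$$\beta_{w_0}\le8\Big(\sum_s\frac{g(s)f(s)}{c_0}+2\sum_w\nu(w)E_w\Big)\le\frac{32}{c_0}\le\frac1{\kappa(s_0,t)} .$$
Increase $\beta_{w_0}$ to $1/\kappa(s_0,t)$. For each good word, put
$$u_w=e_o+\hat x_w/\beta_w .$$
Since $q_{w_0}$ is the point mass at $t$, we have $u_{w_0}=v_{s_0,t}$.

To see that $u_w\in\mathcal U$, note that $\beta_w\ge E_w\ge\delta2^{-Ln}$. Also $\beta_{wj}\le2^L\beta_w$, so $\beta_w\le64\cdot2^{LT+2Ln}$. The positive entries of $\hat q_w$ lie in $[2^{-Ln^2-1},1]$. Hence all nonzero ratios $\hat q_w(h)/\beta_w$ lie in $\mathbb G$.

*Rules.* By (3),
$$\beta_wu_w=\beta_we_o+\frac{d_s}{\eta_w}+\sum_{j\in J(w)}\frac{P(s,j)}{\eta_w}\big[\hat x_{wj}+(x_{wj}-\hat x_{wj})\big]-(x_w-\hat x_w).$$
Substitute $\hat x_{wj}=\beta_{wj}(u_{wj}-e_o)$ for good $wj$, and express the errors through pair states. If $s=\dagger$, also substitute $d_\dagger=-e_o$. This yields
$$\beta_wu_w=\alpha'd_a+\sum_ip'_iu_i+z\,e_o ,$$
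where all coefficients are nonnegative and
$$\sum_ip'_i+z\le\beta_w,\qquad z\ge\beta_w-b_w\ge\beta_w/(T+1).$$
Here $a=\pi(s)$ and $\alpha'=1/\eta_w$, unless $s=\dagger$, in which case $\alpha'=0$.

Replace $e_o$ using the middle identity of (6), and divide by $\beta_w$. The transition coefficients now sum to at most $1-1/(65(T+1))$. If $s$ is original, then $\beta_w\ge1/(H\eta_w)$, so $\alpha\le H$. The list contains at most two states $u_{wj}$ and at most $K+2(K+1)+1$ pair states. This is a rule.

Let $\mathcal U_\pi$ consist of $e_o$ and the states $u_w$ from all episodes. It contains every $v_{s,h}$, so all the rules above stay within it. ∎

## Appendix B. Proofs for the Lower Bounds

### B.1 Proof of Proposition 6

The *level* of two columns is the largest coordinate in which they differ, and is $0$ for equal columns. Levels form an ultrametric. Moreover, two columns at level $j\geq1$ from a third are at level less than $j$ from each other. We treat each activation of a column as a new object.

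*The strategy.* Each activated column $\ell$ receives a height $y(\ell)$ and a set $C(\ell)$ of levels. Columns arriving later at these levels will be placed well below $\ell$.

Let $O(\ell)$ be the set of levels between $\ell$ and the columns already active. If it is empty, put $y(\ell)=0$. Otherwise let $i=\min O(\ell)$, called the *entry level*, and put
$$y(\ell)=\min\{\,y(\ell')-4\Lambda^i\,\mathbf 1[i\in C(\ell')]\ :\ \ell'\text{ active at level }i\text{ from }\ell\,\}.$$
Fix a minimizer and call it the *parent* $\ell^-$. The *drop* $y(\ell^-)-y(\ell)$ is $0$ or $4\Lambda^i$.

Let $G_j(\ell)$ be the maximum of $0$ and the differences $y(\ell')-y(\ell)$, over columns $\ell'$ at level $j$ that are active at this moment. Let $\chi(\ell)$ be the largest $j$ with $G_j(\ell)>5\Lambda^j$, or $0$ if there is none. Finally, let $C(\ell)$ consist of the first $2p$ integers above $\chi(\ell)$ that are not in $O(\ell)$. They are at most $\chi(\ell)+3p$. We show below that they are at most $k$.

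*Invariants.* While $\ell$ is active, every active $\ell'$ at level $j$ from it satisfies
$$y(\ell')\le y(\ell)+G_j(\ell)-4\Lambda^j\,\mathbf 1[j\in C(\ell)] .\tag{8}$$
This holds when $\ell$ is activated. A later $\ell'$ with entry level $j$ satisfies it by definition. A later $\ell'$ with smaller entry level inherits it from its parent.

If $\ell$ has entry level $i$, then
$$G_j(\ell)=0\ \ (j<i),\qquad G_i(\ell)\le4.5\Lambda^i,\qquad G_j(\ell)\le G_j(\ell^-)+\text{drop}\ \ (j>i).\tag{9}$$
Also $G_j(\ell)\le6\Lambda^j$ for all $j$. We prove these claims together by induction. Applying (8) to the parent gives the third claim of (9), and also $G_i(\ell)\le4\Lambda^i+6\Lambda^{i-1}$. If the drop is nonzero, then $i>\chi(\ell^-)$, so $G_j(\ell)\le5\Lambda^j+4\Lambda^i\le6\Lambda^j$ for $j>i$. If it is zero, the bound is inherited.

*Large gaps take a long time.* Follow a line of descent $\ell_0,\ell_1,\dots$, in which $\ell_0$ has no parent and each column is the parent of the next. Call an interval of positive indices a *$(j,q)$-run* if:

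- all its entry levels are below $j$;
- each of its sets $O(\ell_r)$ has at most $q$ elements below $j$;
- its drops sum to at least $\Lambda^j/2$.

Suppose $\chi(\ell_r)=\chi\ge1$. Go back to the last index at which $G_\chi\le4.5\Lambda^\chi$. By (9), the indices after it, up to $r$, form an interval $I_r$ with three properties: its entry levels are below $\chi$, the level $\chi$ belongs to each of its sets $O$, and its drops sum to at least $\Lambda^\chi/2$.

Put $b=3p+1$. We claim that every $(j,q)$-run has length
$$t\ge\max\{\Lambda/8,\ \Lambda^{j-qb}\}.\tag{10}$$
The first bound holds because each drop is at most $4\Lambda^{j-1}$. For the second, use induction on $q$. There are no $(j,0)$-runs, since the entry level belongs to $O$.

For $q\ge1$, fix $i<j$ and consider the indices $r$ of the run whose drop is $4\Lambda^i$. If $i\le3p$, these drops total at most $4t\Lambda^{3p}$. If $i>3p$, then $\chi=\chi(\ell_{r-1})$ lies in $[i-3p,i)$. The interval $I_{r-1}$ contains no index with entry level $i$. So, except for the first such $r$, it lies strictly between $r$ and the previous one. It is then a $(\chi,q-1)$-run, of length at least $\Lambda^{i-3p-(q-1)b}$.

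In both cases, the drops at level $i$ total at most $4\Lambda^i+4t\Lambda^{qb-1}$. Summing over $i$ gives
$$\Lambda^j/2\le8\Lambda^{j-1}+4kt\Lambda^{qb-1},$$
which implies (10) because $\Lambda\ge100k^2$.

If $\chi(\ell)>k-3p$, there is a $(\chi(\ell),p-1)$-run. If $y(\ell)\le-\Lambda^{k+1}/2$, there is a $(k+1,p)$-run. By (10), either requires at least $\tau$ activations. Hence $C(\ell)\subseteq\{1,\dots,k\}$ and $|y(\ell)|\le\Lambda^{k+1}/2$ throughout the play.

*Values.* For a column $\ell$, let $a_j=4$ on $C(\ell)$, $a_j=-6$ on $O(\ell)$, and $a_j=0$ elsewhere. The mean $\bar a$ of these numbers lies in $[2/k,4]$. Define $\varphi_\ell$ cyclically by
$$\varphi_\ell(1)=0,\qquad\varphi_\ell(j)-\varphi_\ell(j+1)=\bar a-a_j .$$
Then $|\varphi_\ell|\le10k$. Put $U(\ell,j)=y(\ell)+\varphi_\ell(j)$, so that $|U|\le\Lambda^{k+1}$.

Let $\ell'$ be $\ell$ with bit $j$ flipped, and suppose both are active. By (8), $\Lambda^{-j}(y(\ell)-y(\ell'))\ge a_j$. Therefore
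$$(U-PU)(\ell,j)=\bar a-a_j+\Lambda^{-j}\big(U(\ell,j+1)-U(\ell',j+1)\big)\ge\frac2k-\frac{20k}\Lambda .$$
Discounting changes the left side by at most $\Lambda^{k+1}/H\le1/\Lambda$. The result is still at least $1/k$. ∎

### B.2 Proof of Proposition 7

Let $g_u(r)$ be the value of node $u$. By homogeneity, the output has error at most $\varepsilon\|r\|_\infty$ for every $r\ge0$. Induction along the circuit gives, for every labelling $x$,
$$\omega_u^xf_u^x\le f^x_{\rm out},\qquad 0\le\omega^x_u\big(g_u(r)-f^x_u\cdot r\big)\le g_{\rm out}(r)-f^x_{\rm out}\cdot r .\tag{11}$$

The rewards $r^x$ and $r\equiv1$ both have optimal value $H$. So $f^x_{\rm out}$ has total mass at most $H+\varepsilon$, mass at least $H-\varepsilon$ on the actions of $x$, and mass at most $2\varepsilon$ elsewhere.

Write $\partial f=\sum_af(a)d_a$. For $\Phi\in[-1,1]^S$, define $r^\Phi_a=2+d_a\cdot\Phi\in[0,4]$. Every policy has value $2H+\Phi(o)$ for this reward. Since
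$$2\|f^x_{\rm out}\|_1+\partial f^x_{\rm out}\cdot\Phi\le g_{\rm out}(r^\Phi)\le2H+\Phi(o)+4\varepsilon$$
for all such $\Phi$, we obtain
$$\|\partial f^x_{\rm out}-e_o\|_1\le6\varepsilon,\qquad g_{\rm out}(r^\Phi)-f^x_{\rm out}\cdot r^\Phi\le12\varepsilon .$$
Removing the actions outside $x$ changes $\partial f^x_{\rm out}$ by at most $4\varepsilon$ in $\ell_1$ norm. This proves Part 1.

For each node $u$, fix a labelling $x(u)$ that maximizes $\omega_u^x$. Let $x$ be any labelling with $\omega_u^x>0$. By (11), both $f^x_u\cdot r^\Phi$ and $f^{x(u)}_u\cdot r^\Phi$ lie at most $12\varepsilon/\omega^x_u$ below $g_u(r^\Phi)$. Comparing $\Phi$ with $-\Phi$ yields
$$\|\partial f_u^x-\partial f_u^{x(u)}\|_1\le12\varepsilon/\omega^x_u .$$
By (11) again, restricting either vector to the actions of its own labelling changes its image under $\partial$ by at most $4\varepsilon/\omega^x_u$. The two restricted images are supported on the copies chosen by $x$ and by $x(u)$, respectively. Hence $D^x_u$ has norm at most $20\varepsilon/\omega_u^x$ outside the base states on which $x$ and $x(u)$ agree.

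A uniformly random labelling agrees with $x(u)$ on $\sigma$ or more states other than $v_0$ with probability at most $(n_0/m)^\sigma\le m^{-\sigma/2}$. Since $Z<m^{\sigma/2}$, some $x$ avoids this event for every $u$. For this $x$, each agreement set, including $v_0$, meets at most $\sigma$ columns. Take these columns as $B_u$. ∎
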